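# Independent frequencies in expanded Vandermonde powers and the one-component plasma on a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** At even coupling $\Gamma=2m$, the partition function of the two-dimensional one-component plasma (2dOCP) is a sum of positive terms labelled by partitions. We ask what a typical partition in this sum looks like on the scale of single parts. For the sphere and each fixed $m\ge2$, we prove that the frequencies of any fixed number of consecutive integers, a macroscopic distance from both ends of their range, become independent as the number of particles tends to infinity. They are geometric for $m$ even and Bernoulli for $m$ odd, with mean $1/m$. The reduced density matrix of the corresponding orbitals in Laughlin's state tends to a product state, and the gaps between parts obey a geometric law. For all but a vanishing fraction of the orbitals, we obtain the same local limit for rotation invariant anti-symmetric polynomials with limiting filling fraction in $(0,1)$ and macroscopically uniform parts.

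Key words: Coulomb gas; Laughlin state; Jack polynomials; random partitions.

## 1 Introduction

The 2dOCP describes $N$ equal charges which repel logarithmically and move in a uniform background of opposite charge. With $\Delta(z)=\prod_{j<k}(z_j-z_k)$, its Boltzmann factor at coupling $\Gamma$ is proportional to
$$|\Delta(z)|^\Gamma\prod_{l=1}^N g(|z_l|^2).$$
We take $\Gamma=2m$ with $m\ge2$ an integer, and put $M=m(N-1)$. The soft disk corresponds to $g(x)=e^{-x}$. The sphere, in stereographic coordinates, corresponds to $g(x)=(1+x)^{-M-2}$. In both cases $\Delta^m$ is also Laughlin's wave function at filling fraction $\nu=1/m$ [1, 2].

For a partition $\mu=(\mu_1\ge\dots\ge\mu_N\ge0)$, let $c_\mu$ be the coefficient of $z_1^{\mu_1}\cdots z_N^{\mu_N}$ in $\Delta^m$. Let $n_k$ be the frequency of $k$ in $\mu$. Integration over the angles gives [3, 4]
$$\int_{\mathbb C^N}|\Delta|^{2m}\prod_l g(|z_l|^2)\,d^2z_l=N!\,\pi^N\sum_\mu b_\mu\prod_l G_{\mu_l},\qquad b_\mu=\frac{c_\mu^2}{\prod_k n_k!},\tag{1.1}$$
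where $G_k=\int_0^\infty x^kg(x)\,dx$. Dividing each term by the sum defines a random partition. On the sphere its law is
$$\Pr(\mu)\propto b_\mu\prod_l\mu_l!\,(M-\mu_l)!,\tag{1.2}$$
and for the soft disk the second factorial is absent. In quantum Hall language, $n_k$ is the measured occupation of the $k$th Landau orbital.

Téllez and Forrester [4] evaluate such sums for $N\le14$, and touch on the law of $\mu$ twice. They deduce from the homogeneity of the sphere an identity which amounts to $\langle n_k\rangle=N/(M+1)$. Then, to explain Gaussian fluctuations in the soft disk, they hypothesize that the dominant partitions have uniformly distributed parts. We read this as
$$\frac1N\sum_l f(\mu_l/M)\to\int_0^1f(x)\,dx\quad\text{in probability, for every polynomial }f.\tag{1.3}$$

Neither statement says how neighbouring parts are arranged. The expansion is generated from the equally spaced partition $\kappa=m(N-1,\dots,1,0)$, whose frequencies for $m=3$ are $100100100\ldots$. We ask how much of this pattern survives in a typical term. On the sphere, away from the poles, none of it does.

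**Theorem 1.** *Fix integers $m\ge2$, $d\ge0$, and a number $\delta>0$. As $N\to\infty$, uniformly for $\delta M\le k\le(1-\delta)M$, the law of $(n_k,\dots,n_{k+d})$ under (1.2) tends to that of independent variables with*
$$\Pr(n=r)=\frac m{(m+1)^{r+1}}\quad(m\text{ even}),\qquad \Pr(n=1)=1-\Pr(n=0)=\frac1m\quad(m\text{ odd}).$$
*Moreover, the reduced density matrix of these orbitals in Laughlin's state converges in trace norm to the diagonal matrix with these product probabilities.*

It follows that on the sphere, in probability,
$$\frac1N\#\{l:\mu_l-\mu_{l+1}=r\}\to\begin{cases}\dfrac1{m+1}\Big(\dfrac m{m+1}\Big)^r,& m\text{ even},\ r\ge0,\\[3mm] \dfrac1m\Big(1-\dfrac1m\Big)^{r-1},& m\text{ odd},\ r\ge1.\end{cases}\tag{1.4}$$
At $\Gamma=4$, for example, one third of the consecutive parts of a typical partition coincide.

In the anti-symmetric case a version of this holds for a much larger class of polynomials.

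**Theorem 2.** *For a sequence of $N\to\infty$, let $\Psi_N\ne0$ be an anti-symmetric polynomial in $N$ variables, of degree at most $M=M_N$ in each, and invariant under rotations of the sphere. Suppose that $N/M\to\nu\in(0,1)$ and that the associated random partition satisfies (1.3). Fix $d$. Then the trace distance between the reduced density matrix of the orbitals $k,\dots,k+d$ and the diagonal product Bernoulli state of mean $\nu$ tends to zero on average over $0\le k\le M-d$.*

This covers the fermionic Moore–Read and Read–Rezayi ground states, which are anti-symmetric Jack polynomials [5, 6].

The dominance and factorization properties of the $c_\mu$ go back to [7], and Dubach [8] expressed (1.1) as conditional independence of the moduli $|z_l|$. The closest results on the law of $\mu$ concern the cylinder. Rezayi and Haldane [9] observed that the state reduces to the pattern $\kappa$ as the radius shrinks, and studied numerically the crossover to a homogeneous density. For sufficiently thin cylinders, Jansen, Lieb and Seiler [10] proved that the limiting state has period $m$ and a renewal structure. Schraven and Warzel [11] have recently made the clustering quantitative.

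The proofs in [10, 11] need a small parameter, which the sphere lacks. We know of no earlier determination of the local law when the system grows in both directions. Theorem 1 holds for every $m\ge2$, whether or not the plasma is a fluid at that coupling, and its proof assumes no decay of correlations.

Section 2 fixes the formalism. In Section 3 we show that $\sum_lf(\mu_l/M)$, without the factor $1/N$, has vanishing variance for smooth $f$. We deduce this from the free energy expansion of [12, 13], and it is a counterpart for partitions of the central limit theorem of [13, 14]. Section 4 treats the two-particle density matrix. In Section 5 we show that this macroscopic rigidity, once rotated, forces local independence, and so obtain Theorem 1 and (1.4). Section 6 proves Theorem 2 and does not use Sections 3 or 5. Section 7 concludes, and the Appendix supplies the Clebsch–Gordan estimates.

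## 2 Preliminary material

### 2.1 Dominance and factorization

The total degree of $\Delta^m$ in any $r$ of its variables is at most $\kappa_1+\dots+\kappa_r$. Hence $c_\mu=0$ unless $\mu$ is dominated by $\kappa$. For such $\mu$,
$$D_k(\mu):=\sum_l(\kappa_l-k)_+-\sum_l(\mu_l-k)_+\ge0,$$
and $D_k=0$ unless $0<k<M$. The partitions $\mu$ and $\kappa$ have the same length and sum, so for any sequence $(g_k)$
$$\sum_lg_{\mu_l}-\sum_lg_{\kappa_l}=-\sum_k(g_{k+1}-2g_k+g_{k-1})D_k(\mu).\tag{2.1}$$
Thus the sum in (1.1), divided by the term $\mu=\kappa$, is the exponential of
$$\Phi_N(w)=\log\sum_\mu b_\mu\exp\Big(-\sum_{k=1}^{M-1}w_kD_k(\mu)\Big),$$
where $w_k$ is the second difference of $\log G_k$. The function $\Phi_N$ is non-increasing in each $w_k$.

Split the variables into groups $z'$, $z''$ of sizes $N'$, $N''$. The part of $\Delta^m$ of least degree in $z'$ is $\pm\Delta(z')^m\Delta(z'')^m\prod_l(z''_l)^{mN'}$. Suppose that $\mu$ consists of the parts of $\mu'$, together with those of $\mu''$ increased by $mN'$. Then $b_\mu=b_{\mu'}b_{\mu''}$ and $D_k(\mu)=D_k(\mu')+D_{k-mN'}(\mu'')$. Keeping only these terms gives, as in [7, 10],
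$$\Phi_N(w)\ge\Phi_{N'}(w)+\Phi_{N''}(w_{\,\cdot\,+mN'}).\tag{2.2}$$

### 2.2 Rotations

Let $\mathcal V_M$ be the space of polynomials of degree at most $M$, with orthonormal basis $e_k=\binom Mk^{1/2}z^k$. Rotations act on it by the spin $M/2$ representation,
$$L_ze_k=(k-M/2)e_k,\qquad L_+e_k=\sigma_ke_{k+1},\qquad L_-=L_+^*,\qquad\sigma_k=\sqrt{(k+1)(M-k)}.$$
For each $\theta$, the operator $L_\theta=\frac12(e^{-i\theta}L_++e^{i\theta}L_-)$ is conjugate to $L_z$ by a rotation.

Let $\Psi\in\mathcal V_M^{\otimes N}$ be an invariant unit vector which is symmetric ($s=1$) or anti-symmetric ($s=-1$). Write $\langle\cdot\rangle$ for expectation in $\Psi$. Let $a_k$ annihilate $e_k$, so that $a_ja_k^*-sa_k^*a_j=\delta_{jk}$. The joint law of the $n_k=a_k^*a_k$ defines the random partition associated with $\Psi$.

The polynomial $\Delta^m$ is invariant [2], has $s=(-1)^m$, and gives the law (1.2). For $N=3$, $m=2$ this is

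| $\mu$ | 420 | 411 | 330 | 321 | 222 |
|---|---|---|---|---|---|
| $35\Pr(\mu)$ | 12 | 9 | 9 | 3 | 2 |

By Schur's lemma,
$$\langle a_j^*a_k\rangle=\nu_N\delta_{jk},\qquad\nu_N=N/(M+1).\tag{2.3}$$
For an operator $T$ on $\mathcal V_M$ we put $X(T)=\sum T_{jk}a_j^*a_k$.

The reduced density matrix of the orbitals $k,\dots,k+d$ represents $\langle\cdot\rangle$ on the Fock space of these modes. The limit asserted in both theorems is
$$\varrho_\nu\propto\xi^{\,n_k+\dots+n_{k+d}},\qquad\xi=\frac\nu{1+s\nu}.\tag{2.4}$$

## 3 Uniform distribution of the parts

This section applies to the plasma in both geometries. Put $A_0(x)=1/x+1/(1-x)$ for the sphere and $A_0(x)=1/x$ for the soft disk. We will show that for real $f\in C^2[0,1]$,
$$Y_f:=\sum_lf(\mu_l/M)-\sum_lf(\kappa_l/M)\ \to\ y_f:=-\frac{m-1}{2m}\int_0^1\frac{f''(x)}{A_0(x)}\,dx\quad\text{in }L^2.\tag{3.1}$$
In particular (1.3) holds.

### 3.1 An annular plasma

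We use Theorem 1.1 of Bauerschmidt, Bourgade, Nikula and Yau [13], which is as follows. Let $V:\mathbb C\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $V(z)-(2+\varepsilon)\log|z|$ bounded below at infinity for some $\varepsilon>0$. Let $I_V$ be the minimum of
$$\iint\log\frac1{|z-z'|}\,d\rho(z)\,d\rho(z')+\int V\,d\rho$$
over probability measures $\rho$. Suppose that $V$ is $C^5$ near the support of the minimizer, that its Laplacian is positive on that support, and that the support is bounded by finitely many $C^1$ curves. Then, with $\rho_V$ the density of the minimizer,
$$\log\int|\Delta|^{2m}e^{-mN\sum_lV(z_l)}=-mN^2I_V+\frac m2N\log N+\Big(\frac m2-1\Big)N\int\rho_V\log\rho_V+\zeta_mN+o(N),\tag{3.2}$$
where $\zeta_m$ is independent of $V$.

We deduce that if $A>0$ is continuous on $[0,1]$ and $\max_k|Mw_k-A(k/M)|\to0$, then
$$\Phi_N(w)=F_N[A]+o(N),\qquad F_N[A]:=\frac{m-1}2N\Big(\log N-\int_0^1\log A\Big)+C_mN,\tag{3.3}$$
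with $C_m$ independent of $A$. Since $\Phi_N$ is monotone, it is enough to prove this for smooth $A$ and one admissible choice of $w$. The general case follows by squeezing $A$ between smooth functions.

Extend $A$ to a smooth positive function on $\mathbb R$ which is constant outside a compact set. Take $u$ with $u''=A$, let $v$ be its Legendre transform, and put $V(z)=v(\log|z|^2)$. Introduce $x$ by $\log|z|^2=u'(x)$.

The minimizer is the radial measure for which $x$ is uniform on $[0,1]$. Indeed, the derivative with respect to $\log|z|^2$ of its effective potential $2\int\log|z-z'|^{-1}d\rho(z')+V(z)$ vanishes on this annulus, is negative inside it, and is positive outside it. Hence $\rho_V=e^{-u'(x)}/(\pi A(x))$, and
$$I_V=-\int_0^1xu'+\int_0^1(xu'-u)=-\int_0^1u,\qquad\int\rho_V\log\rho_V=-\log\pi-\int_0^1\log A-u(1)+u(0).$$

Put $x_k=(k+1)/(mN)$. Laplace's method gives, uniformly for $0\le k\le M$,
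$$\log G_k=\log\int e^{mN(x_kt-v(t))}dt=g_k+O(1/N),\qquad g_k=mNu(x_k)+\frac12\log\frac{2\pi A(x_k)}{mN}.$$
The second differences $w_k$ of $g_k$ are admissible. By the Euler–Maclaurin formula,
$$\sum_lg_{\kappa_l}=mN^2\int_0^1u+\Big(1-\frac m2\Big)N\big(u(1)-u(0)\big)+\frac N2\int_0^1\log\frac{2\pi A}{mN}+O(1).$$
By (1.1) and (2.1), the left side of (3.2) equals $\log(N!\pi^N)+\Phi_N(w)+\sum_lg_{\kappa_l}+O(1)$. The terms containing $u$ cancel between the two sides, and (3.3) remains.

### 3.2 The sphere and the soft disk

On the sphere the second differences of $\log G_k$ are
$$w^0_k=\log\Big(1+\frac1k\Big)+\log\Big(1+\frac1{M-k}\Big),$$
and for the soft disk the last term is absent. As $A_0$ is unbounded, (3.3) does not apply directly. We first show that
$$r_N:=\big(\Phi_N(w^0)-F_N[A_0]\big)/N\quad\text{satisfies}\quad\liminf r_N\ge0.\tag{3.4}$$

Take $0<\eta\le1/4$ and $n=\lfloor\eta N\rfloor$. Apply (2.2) to three blocks of $n$, $N-2n$ and $n$ particles. On either end block, $w^0$ is at most the sequence for the sphere with $n$ particles. On the middle block, (3.3) applies with $A(x)=(1-2\eta)A_0(\eta+(1-2\eta)x)$. Since $A_0\ge1$, we obtain
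$$r_N\ge\frac{2n}N\,r_n^{\rm sphere}-C\eta\log(1/\eta)-o(1),$$
with $C$ independent of $\eta$. The choice $\eta=1/4$ shows by induction that $r_N^{\rm sphere}$ is bounded below. Letting $N\to\infty$ and then $\eta\to0$ gives (3.4).

Let $A_\varepsilon$ be obtained from $A_0$ by adding $\varepsilon\in(0,1)$ to each denominator. For $M\ge1/\varepsilon$ we have $Mw^0_k\ge A_\varepsilon(k/M)$. Take $t$ with $\sup|tf''|\le1/4$, and let $w^1_k$ be the second difference of $tMf(k/M)$. By (2.1),
$$\log\langle e^{tMY_f}\rangle=\Phi_N(w^0+w^1)-\Phi_N(w^0).$$
By monotonicity and (3.3), the first term is at most $F_N[A_\varepsilon+tf'']+o(N)$. Using (3.4) for the second, and letting $\varepsilon\to0$, gives
$$\limsup\frac1N\log\langle e^{tMY_f}\rangle\le-\frac{m-1}2\int_0^1\log\Big(1+\frac{tf''}{A_0}\Big)\le tmy_f+Ct^2.$$

Apply this with both signs of $t$. For small $t>0$ and large $N$, Markov's inequality shows that $\Pr(|Y_f-y_f|>2Ct+x)\le e^{-tMx}$ for all $x\ge0$. Thus $\limsup\|Y_f-y_f\|_{L^2}\le2Ct$, which proves (3.1).

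### 3.3 Rotated form

On the sphere, take $f(x)=(x-1/2)^q$ with $q\ge1$. Then (3.1) says that $\|(X(L_z^q)-c)\Psi\|=o(M^q)$, where $c=\langle X(L_z^q)\rangle$. By invariance this norm is unchanged when $L_z$ is replaced by $L_\theta$. Now
$$L_\pm^q=\frac{2^q}{2\pi}\int_0^{2\pi}e^{\pm iq\theta}L_\theta^q\,d\theta,$$
and the constant $c$ integrates to zero. Hence for each fixed $q\ge1$,
$$\|X(L_\pm^q)\Psi\|=o(M^q).\tag{3.5}$$

## 4 The two-particle density matrix

In this section $\Psi$ is as in either theorem. We use only invariance, (1.3), $\nu_N\to\nu$, $\nu_N\le1$, and the bound $n_0\le1$. The last holds because $\Psi$ vanishes when two variables are zero.

The quantities $\gamma(i,j;i',j')=\langle a_i^*a_j^*a_{j'}a_{i'}\rangle$ vanish unless $i+j=i'+j'$. Call this common sum $h$, put $J_0=|M-h|$, and assume that $J_0\le(1-\delta)M$. Constants $C$ in this section depend only on $\delta$.

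We will find numbers $\alpha_h\ge0$, depending on $N$, such that
$$\gamma(i,j;i',j')=\nu^2(\delta_{ii'}+s\delta_{ij'})+(-1)^{i-i'}\alpha_h+o(1),\tag{4.1}$$
uniformly when $i$ and $i'$ are within a fixed distance of $h/2$. These numbers satisfy
$$\sum_{h\in I}\alpha_h\le C|I|^{1/2}\tag{4.2}$$
for every set $I$ of at most $\sqrt M$ consecutive such values of $h$.

### 4.1 The spin of a pair

The space $\mathcal V_M\otimes\mathcal V_M$ contains each spin $J=0,\dots,M$ exactly once. The two-particle density matrix is therefore $\gamma=\sum_Jp_J\Pi_J$, where $\Pi_J$ projects onto spin $J$. Here $p_J\ge0$, and $p_J=0$ unless $(-1)^{M-J}=s$.

For $J\ge J_0$, let $\psi_{J,h}=\sum_i\psi_{J,h}(i)\,e_i\otimes e_{h-i}$ be a real unit vector of spin $J$ and degree $h$. Then
$$\gamma(i,j;i',j')=\sum_{J=J_0}^Mp_J\,\psi_{J,h}(i)\,\psi_{J,h}(i').\tag{4.3}$$

We first claim that for continuous $f$,
$$\frac1{M^2}\sum_J(2J+1)p_Jf(J/M)\to\nu^2\int_0^12yf(y)\,dy.\tag{4.4}$$
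Let $T$ be a product of $r$ of the operators $L_x,L_y,L_z$. By the commutation relations and polarization, $T$ is a linear combination, independent of $M$, of rotations of $1,L_z,\dots,L_z^r$. So (1.3) and invariance give $\|(X(T)-\nu_N\operatorname{tr}T)\Psi\|=o(M^{r+1})$, and likewise for $T^*$. Consequently
$$\operatorname{tr}(\gamma\,T\otimes T)=\langle X(T)^2-X(T^2)\rangle=\nu^2(\operatorname{tr}T)^2+o(M^{2r+2}).$$
The sum of $T\otimes T$ over all such products is $(\mathbf L^{(1)}\!\cdot\mathbf L^{(2)})^r$. On spin $J$ we have $2\mathbf L^{(1)}\!\cdot\mathbf L^{(2)}=J(J+1)-M(M+2)/2$. This proves (4.4) for polynomials in $y^2$, and hence in general.

We also need two local bounds, valid for $K\ge0$:
$$\sum_{K\le J\le K+\sqrt M}(2J+1)p_J\le C\sqrt M\,(K+\sqrt M),\qquad\sum_{J\ge M-K}(2J+1)p_J\le CM(K+1).\tag{4.5}$$
Since $n_0\le1$, we have $\gamma(0,j;0,j)\le\nu_N\le1$. By (A.1) this reads
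$$\sum_J(2J+1)p_JP_J(t)\le M+1,\qquad 0\le t\le M.$$
Here $P_J$ is a probability distribution with mean $J(J+1)/(M+2)$ and variance at most its mean. So if a set $\mathcal T$ has $P_J(\mathcal T)\ge1/2$ for all $J$ in some range, then $\sum(2J+1)p_J$ over that range is at most $2(M+1)|\mathcal T|$.

For the first range in (4.5), Chebyshev's inequality supplies an interval $\mathcal T$ of length $O(1+K/\sqrt M)$. For the second, $M-t$ has mean at most $2K+1$, and Markov's inequality allows $\mathcal T=\{t:M-t\le4K+2\}$. This proves (4.5).

### 4.2 Neighbouring orbitals

Define $\phi\in[0,\pi]$ by $\cos^2(\phi/2)=(J^2-J_0^2)/(M^2-J_0^2)$. The Appendix shows that for $(-1)^{M-J}=s$, uniformly in $J$,
$$\psi_{J,h}(i)\psi_{J,h}(i')=W_{J,h}\Big[\tfrac12\cos(i-i')\phi+\tfrac s2\cos(i-j')\phi+O(1/M)\Big],\tag{4.6}$$
where
$$0\le W_{J,h}\le\frac{C(2J+1)}{\sqrt{M(M-J+1)(J-J_0+1)(J+1)}}.\tag{4.7}$$
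It also shows that, as $M-J$ and $J-J_0$ tend to infinity,
$$W_{J,h}\sim\frac{2(2J+1)}{\pi\sqrt{(M^2-J^2)(J^2-J_0^2)}}.\tag{4.8}$$

To prove (4.1) we may pass to a subsequence along which $J_0/M\to y_0$. Fix $0<\varepsilon<\delta/2$ and divide the sum (4.3) into four ranges.

*(i) $J_0+\varepsilon M\le J\le(1-\varepsilon)M$.* We use (4.4) and (4.8), together with $|d\phi|=2y\,dy/\sqrt{(1-y^2)(y^2-y_0^2)}$. As $N\to\infty$ and then $\varepsilon\to0$, the contribution tends to
$$\frac{\nu^2}\pi\int_0^\pi\big[\cos(i-i')\phi+s\cos(i-j')\phi\big]d\phi=\nu^2(\delta_{ii'}+s\delta_{ij'}).$$

*(ii) $J>(1-\varepsilon)M$.* Here $W_{J,h}\le C(2J+1)M^{-3/2}(M-J+1)^{-1/2}$. Summing over dyadic ranges of $M-J+1$ with the second bound in (4.5) gives $O(\sqrt\varepsilon)$.

*(iii) $J_0+\sqrt M\le J<J_0+\varepsilon M$.* Here and in the next range,
$$W_{J,h}\le\frac{C(2J+1)}{M\sqrt{(J-J_0+1)(J+1)}}.\tag{4.9}$$
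Apply the first bound in (4.5) with $K=J_0+l\sqrt M$. The $l$th window contributes at most $CM^{-1/4}l^{-1/2}$. The sum over $1\le l\le\varepsilon\sqrt M$ is $O(\sqrt\varepsilon)$.

*(iv) $J<J_0+\sqrt M$.* Put $\tilde\alpha_h=\sum p_JW_{J,h}$, summed over this range. Given $I$ as in (4.2), let $K$ be the least value of $J_0$ on $I$. Only spins in $[K,K+2\sqrt M]$ occur. For each of them, $(J-J_0+1)^{-1/2}$ sums to at most $4|I|^{1/2}$ over the $h\in I$ with $J_0\le J$. So by (4.5) and (4.9),
$$\sum_{h\in I}\tilde\alpha_h\le C|I|^{1/2}\,\frac{K+\sqrt M}{\sqrt{M(K+1)}}\le2C|I|^{1/2}.$$
In this range $\phi\to\pi$ uniformly, and the bracket in (4.6) is $(-1)^{i-i'}(1+s(-1)^h)/2+o(1)$.

Setting $\alpha_h=\tilde\alpha_h(1+s(-1)^h)/2$ gives (4.1) and (4.2).

## 5 Independence of the frequencies

We now prove Theorem 1. The idea is that, by (3.5), the operator which moves a particle through $q$ orbitals almost annihilates $\Psi$. After averaging over $q$, the distant orbitals act as a particle reservoir, and this yields a detailed balance relation. The step is in the spirit of the derivation of the KMS condition from stability in [15].

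Take any sequence $k=k_N\in[\delta M,(1-\delta)M]$, and relabel orbital $k+j$ as $j$.

### 5.1 The reservoir

For $0\le i,j\le d$ and an integer $Q>d$, put
$$H_{ji}=\frac1Q\sum_{Q<q\le2Q}a^*_{j+q}a_{i+q},\qquad R_{ji}=\frac1Q\sum_{Q<q\le2Q}a_{j-q}a_{i+q}.$$
Normal ordering gives
$$\|H_{ji}\Psi\|^2=\frac{\nu_N}Q+\frac s{Q^2}\sum_{q,q'}\gamma(i+q,j+q';i+q',j+q),$$
$$\|R_{ji}\Psi\|^2=\frac1{Q^2}\sum_{q,q'}\gamma(i+q,j-q;i+q',j-q').$$

Substitute (4.1). In the first sum the main term is $\nu^2(\delta_{qq'}+s\delta_{ij})$. The terms $\alpha_h$ contribute $O(Q^{-1/2})$, by (4.2) applied to the sum over $q'$. In the second sum $h$ is fixed, and the summand is $\nu^2\delta_{qq'}+(-1)^{q-q'}\alpha_h+o(1)$. Since $\langle H_{ji}\rangle=\nu_N\delta_{ij}$, it follows that
$$\limsup_{N\to\infty}\Big(\|(H_{ji}-\nu\delta_{ij})\Psi\|^2+\|R_{ji}\Psi\|^2\Big)\le CQ^{-1/2}.\tag{5.1}$$

### 5.2 Detailed balance

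Let $B$ be an operator on the modes $0,\dots,d$ with finitely many non-zero entries in the occupation basis. If $s=-1$, take $B$ to be odd in the $a_j,a_j^*$. The operators
$$B_j=a_jB-sBa_j,\qquad B'_j=a_j^*B-sBa_j^*\qquad(0\le j\le d)$$
are bounded. For fixed $q>d$, put
$$X_q=\sigma_k^{-q}X(L_+^q)=\sum_j\lambda_ja^*_{j+q}a_j.$$
Then $\lambda_j\to1$ for each fixed $j$. Since $\sigma_k\ge\delta M$, (3.5) shows that $X_q\Psi$ and $X_q^*\Psi$ tend to zero in norm.

Fix $0\le i\le d$. By (2.3), the vectors $Ba_{i+q}\Psi$ and $(Ba_{i+q})^*\Psi$ have norm at most $\sqrt2\,\|B\|$. The Cauchy–Schwarz inequality therefore gives
$$\langle[X_q,Ba_{i+q}]\rangle\to0.$$
As $q>d$, each term of $X_q$ involves at most one of the modes $0,\dots,d$. Hence
$$[X_q,Ba_{i+q}]=-\lambda_iBa_i+\sum_{j=0}^d\lambda_jB_j\,a^*_{j+q}a_{i+q}+s\sum_{j=0}^d\lambda_{j-q}B'_j\,a_{j-q}a_{i+q}.$$

By (2.3) each term has bounded expectation, so we may replace the $\lambda$'s by 1. Averaging over $Q<q\le2Q$ gives
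$$-\langle Ba_i\rangle+\sum_j\langle B_jH_{ji}\rangle+s\sum_j\langle B'_jR_{ji}\rangle\to0.$$
Now use (5.1) and let $Q\to\infty$. We obtain $\nu\langle B_i\rangle-\langle Ba_i\rangle\to0$, that is,
$$\langle Ba_i\rangle-\xi\langle a_iB\rangle\to0.\tag{5.2}$$

The modes $0,\dots,d$ contain $(d+1)\nu_N$ particles on average, so their reduced density matrices are relatively compact in trace norm. Let $\varrho$ be a limit point. It commutes with the particle number, so for $s=-1$ the operator $a_i\varrho-\xi\varrho a_i$ is odd and may be tested against odd $B$ alone. Thus (5.2) gives, entry by entry,
$$a_i\varrho=\xi\varrho a_i,\qquad\varrho a_i^*=\xi a_i^*\varrho\qquad(0\le i\le d).$$

The first relation shows that the vacuum is an eigenvector of $\varrho$. The second then shows that every occupation basis vector is an eigenvector, and that each added particle multiplies the eigenvalue by $\xi$. Hence $\varrho=\varrho_\nu$. We have $\xi=1/(m+1)$ for $m$ even and $\xi=1/(m-1)$ for $m$ odd. As the sequence $k_N$ was arbitrary, Theorem 1 is proved.

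### 5.3 Gaps between parts

Let $F_k=F(n_k,\dots,n_{k+d})$ with $F$ bounded, and let $\bar F$ be its mean under the product law. Under that law, the average of $T$ consecutive $F_k$ is within $O(T^{-1/2})$ of $\bar F$ in $L^1$.

Up to an error $O(T/M)$, the quantity $M^{-1}\sum_kF_k$ is an average of such block averages. Apply Theorem 1 to windows of length $T+d$. Letting $N\to\infty$, then $\delta\to0$, then $T\to\infty$, shows that $M^{-1}\sum_kF_k\to\bar F$ in $L^1$.

A gap $r\ge1$ corresponds to an index $k$ with $n_k>0$, $n_{k+r}>0$ and all intermediate frequencies zero. The number of zero gaps is $N-\#\{k:n_k>0\}$. Computing the product probabilities of these events gives (1.4).

## 6 Other anti-symmetric polynomials

We now prove Theorem 2. Here $s=-1$, and (3.5) is not available. In its place we use exact invariance under rotations through angles of order $1/M$, which act on a block of orbitals as a free fermion dynamics.

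That such dynamics produce quasi-free states from clustering ones is classical [16]. We have no clustering, and instead adapt the idea of Narnhofer, Requardt and Thirring [17] that fermions with an exact dispersion law cannot interact.

### 6.1 The limiting state

Call $k\in[\delta M,(1-\delta)M]$ good if $\sum_{|h-2k|\le M^{1/12}}\alpha_h\le M^{-1/12}$. By (4.2), $\sum_h\alpha_h=O(M^{3/4})$, so only $O(M^{11/12})$ values of $k$ in this interval are not good. As $\delta$ is arbitrary, it suffices to prove convergence to (2.4) along any sequence of good $k$.

Relabel $k+j$ as $j$, and pass to a subsequence along which all correlations converge to those of a state $\omega$. For $f=\sum_jf_je^{ij\phi}\in L^2(d\phi/2\pi)$, put
$$a^*(f)=\sum_jf_ja_j^*,\qquad\chi(f)=a^*(f)+a^*(f)^*.$$
Both operators have norm $\|f\|$, and $\{\chi(f),\chi(f')\}=2\operatorname{Re}(f,f')$.

Let $\omega_\nu$ be the product Bernoulli state, whose correlations obey Wick's rule. By conservation of particle number, (2.3) and (4.1), the states $\omega$ and $\omega_\nu$ agree on products of at most four fields. Both vanish on odd products.

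The operators $L_\theta/\sigma_k$ are uniformly bounded and converge strongly to multiplication by $\cos(\phi-\theta)$. Therefore $\omega$ is invariant under
$$f\mapsto e^{it\cos(\phi-\theta)}f\qquad\text{for all real }t,\theta.\tag{6.1}$$

### 6.2 Wick's rule

Let $E$ be the union of a closed arc and its antipode. We claim that if $f_0$ is supported in $E$ and $f_1,\dots,f_r$ vanish on $E$, then
$$\omega\big(\chi(f_0)B\big)=0,\qquad B=\chi(f_1)\cdots\chi(f_r).\tag{6.2}$$
We may assume that $r$ is odd. By continuity we may also take $f_1,\dots,f_r$ smooth, with supports disjoint from $E$.

For $\theta\in E$, let $B_t$ be the image of $B$ under (6.1). The phase $\cos(\phi-\theta)$ has no stationary point on these supports. Since $r$ is odd, every term in the expansion of $\{B_t,B_{t'}^*\}$ contains an anticommutator of two fields. Two integrations by parts therefore give
$$\|\{B_t,B_{t'}^*\}\|\le C(1+|t-t'|)^{-2},$$
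uniformly in $\theta\in E$. It follows that $Z=\int_0^Te^{it}B_t\,dt$ satisfies $\|Z\|^2\le\|Z^*Z+ZZ^*\|\le CT$.

Write $\omega(a^*(f)B)=\int fg\,d\phi/2\pi$ with $g\in L^2$. Choose $f=\bar g\,\mathbf 1_{[\theta,\theta+\varepsilon]}$ and $T=\varepsilon^{-2}$. By invariance,
$$\omega(a^*(f)Z)=\int_0^Tdt\int_\theta^{\theta+\varepsilon}|g(\phi)|^2e^{it(1-\cos(\phi-\theta))}\frac{d\phi}{2\pi}.$$
The phase lies in $[0,1/2]$, so the real part is at least $T\|f\|^2/2$. The modulus is at most $\|f\|\sqrt{CT}$. Hence $\|f\|^2\le4C\varepsilon^2$.

Covering $E$ by $O(1/\varepsilon)$ such arcs and letting $\varepsilon\to0$ shows that $g=0$ almost everywhere on $E$. So $\omega(a^*(f_0)B)=0$. The same holds with $B^*$ in place of $B$. Taking its complex conjugate, and using that $a^*(f_0)^*$ anticommutes with $B$, completes the proof of (6.2).

Now let $f_1,\dots,f_{2p}$ be bounded. Divide the circle into $K$ congruent sets of the above form, and let $f_{j,b}$ be the restriction of $f_j$ to the $b$th set. Then $\|f_{j,b}\|=O(K^{-1/2})$, and fields with different labels $b$ anticommute.

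Expand $\omega(\chi(f_1)\cdots\chi(f_{2p}))$ over the labels. By (6.2), the terms in which some label occurs exactly once vanish. The terms with fewer than $p$ distinct labels number $O(K^{p-1})$, and so contribute $O(1/K)$. In the remaining terms each label occurs twice. Consequently
$$\omega\big(\chi(f_1)\cdots\chi(f_{2p})\big)=\sum_{\text{pairings }P}\operatorname{sgn}(P)\,\omega\Big(\prod_{(j<l)\in P}S_{jl}\Big)+O(1/K),\qquad S_{jl}=\sum_b\chi(f_{j,b})\chi(f_{l,b}).$$

The operators $S_{jl}$ are bounded uniformly in $K$. Their means and variances involve at most four fields, and so can be computed in $\omega_\nu$. In that state the summands are uncorrelated, the mean is $\omega_\nu(\chi(f_j)\chi(f_l))$, and the variance is $O(1/K)$.

We may therefore replace the factors $S_{jl}$ by their means, one at a time from the right, with error $O(K^{-1/2})$. Letting $K\to\infty$ gives Wick's rule. Thus $\omega=\omega_\nu$, which proves Theorem 2.

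### 6.3 Examples

Suppose that every partition occurring in an invariant polynomial $\Psi_N$ is dominated by a single partition $\kappa$ whose scaled parts become uniformly distributed. For convex $f$, the random variable $N^{-1}\sum_l[f(\kappa_l/M)-f(\mu_l/M)]$ is non-negative. By (2.3) its mean tends to zero. Taking $f(x)=x^r$ proves (1.3).

This applies to the fermionic Moore–Read and Read–Rezayi ground states, for which $\kappa$ has periodic frequencies [5, 6]. Section 5.3 needs convergence only on average over $k$. So under the hypotheses of Theorem 2 the gaps have the limiting distribution $\nu(1-\nu)^{r-1}$, $r\ge1$.

Theorem 2 cannot be extended to every $k$ in the bulk. For $M$ odd and $N$ even, apply $\big(\sum_k(-1)^ka_k^*a_{M-k}^*\big)^{N/2}$ to the vacuum. The resulting state is invariant, and gives equal probability to each choice of $N/2$ pairs $\{k,M-k\}$. It therefore satisfies (1.3), yet its two central frequencies are always equal.

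## 7 Conclusion

For even $\Gamma\ge4$, a typical partition in the expansion for the sphere behaves in opposite ways on large and small scales. Its smooth linear statistics have variance tending to zero, while its frequencies in a fixed bulk window become independent. The first property implies the second through rotation invariance and the two-particle estimate (4.1). One consequence for computation is that a truncation of (1.1) which forbids a fixed local pattern of frequencies, allowed by the particle statistics, retains a vanishing fraction of the sphere partition function.

We have not proved local independence for the soft disk, where (3.1) holds but the rotations of the sphere are not available. Nor have we found how fast the window may grow with $N$. The natural scale is $\sqrt N$, the number of orbitals within one magnetic length.

## Appendix

Here we derive (4.6)–(4.8) from two standard values of Clebsch–Gordan coefficients [18, §8.5]. The first is
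$$\psi_{J,M-t}(0)^2=\frac{2J+1}{M+1}P_J(t),\qquad P_J(t)=\binom{J+t}t\binom{M-t}{J-t}\Big/\binom{M+J+1}J,\tag{A.1}$$
for $0\le t\le J$. We set $P_J(t)=0$ otherwise. This is the beta-binomial law with $J$ trials and parameters $J+1$, $M-J+1$. Its mean is $J(J+1)/(M+2)$, and the ratio of its variance to its mean is
$$\frac{(M-J+1)(M+J+2)}{(M+2)(M+3)}\le1.$$

The second holds for $h=2k\le M$ and $M-J$ even. With $\beta_r=4^{-r}\binom{2r}r$, it is
$$\psi_{J,2k}(k)^2=\Omega(M,J_0,J):=\frac{2J+1}{M+J+1}\,\frac{\beta_{(M-J)/2}\,\beta_{(J-J_0)/2}\,\beta_{(J+J_0)/2}}{\beta_{(M+J)/2}}.\tag{A.2}$$
The number $\beta_r$ is comparable to $(r+1)^{-1/2}$ and asymptotic to $(\pi r)^{-1/2}$. So $\Omega$ satisfies (4.7) and (4.8). This remains true if its first argument is lowered by one, or its second raised by one, or both.

By the symmetry $k\mapsto M-k$ we may assume $h\le M$. With $j=h-i$, the eigenvalue equation for $2\mathbf L^{(1)}\!\cdot\mathbf L^{(2)}$ reads
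$$\sigma_i\sigma_{j-1}\psi(i+1)+\sigma_{i-1}\sigma_j\psi(i-1)=\Big[J(J+1)-\tfrac12M(M+2)-2\big(i-\tfrac M2\big)\big(j-\tfrac M2\big)\Big]\psi(i).$$
For bounded $r=i-h/2$ we have $4\sigma_i^2=M^2-J_0^2+O(M)$. The equation is then $\psi(i+1)+\psi(i-1)=2\cos\phi\,\psi(i)$, up to errors $O(1/M)$ in the coefficients. In addition, $\psi(h-i)=s\psi(i)$.

Put $\mathrm c=\cos$ if $s=1$ and $\mathrm c=\sin$ if $s=-1$. Let $r_0$ be as in the table below. Finitely many steps of the recurrence give
$$\psi(h/2+r)=\psi(h/2+r_0)\Big[\frac{\mathrm c(r\phi)}{\mathrm c(r_0\phi)}+O(1/M)\Big],$$
where the ratio is a polynomial in $\cos\phi$. So (4.6) follows once we show that
$$\psi(h/2+r_0)^2=W_{J,h}\big[\mathrm c(r_0\phi)^2+O(1/M)\big]\tag{A.3}$$
with the following choices.

| $s$ | $h$ | $r_0$ | $W_{J,h}$ |
|---|---|---|---|
| $1$ | $2k$ | $0$ | $\Omega(M,J_0,J)$ |
| $1$ | $2k+1$ | $1/2$ | $\Omega(M,J_0+1,J)$ |
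| $-1$ | $2k+1$ | $1/2$ | $\Omega(M-1,J_0,J)$ |
| $-1$ | $2k+2$ | $1$ | $\Omega(M-1,J_0+1,J)$ |

The first row is (A.2).

For the third row, multiplication by $z_1-z_2$ maps $\mathcal V_{M-1}^{\otimes2}$ to $\mathcal V_M^{\otimes2}$ and commutes with rotations. By (A.1) with $t=J$, the lowest vector $(z_1-z_2)^{M-J}$ of spin $J$ has squared norm
$$\frac{(M-J)!\,(M+J+1)!\,J!^2}{M!^2\,(2J+1)!}.$$
On spin $J$ the map therefore multiplies squared norms by $(M-J)(M+J+1)/M^2$. It sends $e_k\otimes e_k$ to $(\sigma_k/M)(e_{k+1}\otimes e_k-e_k\otimes e_{k+1})$. Hence
$$4\sigma_k^2\,\psi_{J,2k+1}(k+1)^2=(M-J)(M+J+1)\,\Omega(M-1,J_0,J).$$
This is (A.3), since $\sin^2(\phi/2)=(M^2-J^2)/(M^2-J_0^2)$.

In the second and fourth rows, parity forces $J\ge J_0+1$. The total lowering operator sends $\psi_{J,h}$ to $\pm\tau\psi_{J,h-1}$, where
$$\tau^2=(J+J_0+1)(J-J_0)=4\sigma_k^2\big[\cos^2(\phi/2)+O(1/M)\big].$$
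Pair this relation with $e_k\otimes e_k$ for the second row, and with $e_{k+1}\otimes e_k-e_k\otimes e_{k+1}$ for the fourth. The results are
$$2\sigma_k\psi_{J,2k+1}(k+1)=\pm\tau\psi_{J,2k}(k),\qquad\sigma_{k+1}\psi_{J,2k+2}(k+2)=\pm\tau\psi_{J,2k+1}(k+1).$$
Combined with the first and third rows, these give (A.3) with the factors $\cos^2(\phi/2)$ and $4\cos^2(\phi/2)\sin^2(\phi/2)=\sin^2\phi$ respectively.
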